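# A SHORT CONVERGENCE PROOF FOR INTERPOLATORY-NEWTON ITERATION IN A BANACH SPACE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A short, self-contained proof is given of the Traub–Woźniakowski local convergence theorem for the interpolatory-Newton iteration $\mathrm{IN}_n$, $n\ge3$, at a simple zero of an $n$-times differentiable operator. Under the original hypotheses, the ball of convergence, the error bound of order $n$ and the asymptotic error formula are all derived from one identity for a Newton step. Two of the constants are improved.

## 1. INTRODUCTION

Traub and Woźniakowski [77a] introduced the iteration $\mathrm{IN}_n$ for approximating a simple zero $\alpha$ of an operator $F$. One step replaces $F$ by its Taylor polynomial $w$ of degree at most $n-1$ and applies $\lceil\log_2 n\rceil$ Newton steps to $w$. Their main convergence result, Theorem 3.1 of that report, gives an explicit ball on which the iteration converges with order $n$. Their complexity analysis of $\mathrm{IN}_n$ rests on it.

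The original proof is organized around a zero $x^*$ of $w$. It imports two theorems from Traub and Woźniakowski [76]. One controls the first inner step. The other supplies $x^*$, a bound on its error and an expansion of that error. A separate contraction mapping, on its own domain, is then built for each further inner step, and the conclusions are transferred from $x^*$ to $\alpha$.

We use instead the error identity for a Newton step with an *arbitrary* comparison point. Although $\alpha$ need not be a zero of $w$, it is an admissible comparison point, and the residual $w(\alpha)$ has order $n$. This choice shows in one line that the Newton map of $w$ sends a ball about $\alpha$ into itself. It also gives the asymptotic formula. Neither imported theorem is needed, the contractions for the inner steps disappear, and all inner steps are treated alike. The point $x^*$ is used only for the one estimate whose statement mentions it.

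The identity itself is classical. With zero residual it underlies the local theory of Newton iteration; see Traub and Woźniakowski [77b]. Retaining a residual is customary for inexact and perturbed Newton methods; see Dembo, Eisenstat and Steihaug [82] and Kelley [95]. Lloyd [26, Proposition 1] likewise inserts the true zero into the Taylor polynomial, to find the order of a different inner iteration. Our bounds on $w'$ and $w''$, and the splitting of the error at $x^*$ in the proof of (3.5), come from Traub and Woźniakowski [77a]. Argyros [10] reports more precise error bounds for $\mathrm{IN}_n$ under the same hypotheses. We have seen only the abstract of that paper, so our comparisons are with the 1977 report.

Section 2 defines the iteration and recalls Taylor's formula. Section 3 states and proves the theorem. The only other tools are the Neumann series and one use of the contraction principle.

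## 2. INTERPOLATORY-NEWTON ITERATION $\mathrm{IN}_n$

Let $F:D\subset B_1\to B_2$, where $B_1,B_2$ are real or complex Banach spaces of any dimension. Let $\alpha$ be a simple zero, so that $F(\alpha)=0$ and $F'(\alpha)$ has a bounded inverse. Fix $n\ge3$ and put $k=\lceil\log_2n\rceil$. Given $x_i$, form

$$(2.1)\quad w_i(z)=\sum_{j=0}^{n-1}\frac1{j!}F^{(j)}(x_i)(z-x_i)^j .$$

The iteration $\mathrm{IN}_n$ produces $x_{i+1}$ by

$$(2.2)\quad z_0=x_i,\qquad z_{j+1}=z_j-w_i'(z_j)^{-1}w_i(z_j)\quad(0\le j<k),\qquad x_{i+1}=z_k .$$

Let $J=\{x:\|x-\alpha\|\le\Gamma\}\subset D$ with $\Gamma>0$. For $j=2$ and $j=n$ write

$$(2.3)\quad A_j=\sup_{x\in J}\Big\|F'(\alpha)^{-1}\frac{F^{(j)}(x)}{j!}\Big\|,\qquad F_j=\frac{(-1)^j}{j!}F'(\alpha)^{-1}F^{(j)}(\alpha),$$

and set

$$(2.4)\quad L=A_2+\binom n2A_n(2\Gamma)^{n-2}.$$

We need Taylor's formula in two standard forms; see Cartan [71, Chapter 1, §5]. Let $G$ be $m$-times differentiable in $J$, let $x,z\in J$, and let $P$ be the Taylor polynomial of $G$ at $x$ of degree at most $m-1$. Then

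$$(2.5)\quad \|G(z)-P(z)\|\le\frac{\|z-x\|^m}{m!}\sup_J\|G^{(m)}\| .$$

If $G^{(m)}$ is continuous, then also

$$(2.6)\quad G(z)-P(z)=\frac1{(m-1)!}\int_0^1(1-t)^{m-1}G^{(m)}(x+t(z-x))(z-x)^m\,dt .$$

## 3. CONVERGENCE OF INTERPOLATORY-NEWTON ITERATION

Write $e_i=\|x_i-\alpha\|$. The following is Theorem 3.1 of Traub and Woźniakowski [77a] with two constants sharpened. The original has $\frac12+\frac32(\frac12)^k$ in place of $\frac7{18}$ in (3.4), and $\frac52$ in place of $\frac23$ in (3.5).

**Theorem 3.1**

Suppose that $F$ is $n$-times differentiable in $J$, $n\ge3$, and that

$$(3.1)\quad 0\le\tilde A_2\Gamma\le\frac15,\qquad\text{where }\ \tilde A_2=\frac{L}{1-A_2\Gamma-nA_n(\frac32\Gamma)^{n-1}},$$

$$(3.2)\quad x_0\in J .$$

Then $\mathrm{IN}_n$ is well defined. Each $w_i$ has exactly one zero $x_{i+1}^*$ in $J$, and $e^*_{i+1}=\|x^*_{i+1}-\alpha\|\le\Gamma/2$. Moreover,

$$(3.3)\quad x_i\in J\quad\text{for all } i,$$

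$$(3.4)\quad e_{i+1}\le\tfrac7{18}e_i,\qquad \lim_i x_i=\alpha,$$

$$(3.5)\quad e_{i+1}\le C_{i,n}e_i^n,$$

where

$$C_{i,n}=\Big(1+\frac{e^*_{i+1}}{e_i}\Big)^n\left(\frac{A_n}{1-A_2e^*_{i+1}}+[\tilde A_2(1+H_i)]^{2^k-1}(e_i+e^*_{i+1})^{2^k-n}\right)$$

with $0\le H_i\le\frac23$ and $H_i=O(e_i)$. We have $\lim_iC_{i,n}=A_n+\delta\tilde A_2^{\,n-1}$, where $\delta=1$ if $2^k=n$ and $\delta=0$ if $2^k>n$. Finally,

$$(3.6)\quad x_{i+1}-\alpha=F_n(x_i-\alpha)^n+b_{i,k}+o(e_i^n),$$

where $b_{i,0}=x_i-\alpha$ and $b_{i,j+1}=F_2b_{i,j}^2$. ∎

(If $e_i=0$, the iteration stays at $\alpha$, and we read $e^*_{i+1}/e_i=0$ and $0^0=1$.)

**Proof**

The denominator in (3.1) lies in $(0,1]$. Hence

$$(3.7)\quad L\le\tilde A_2,\qquad L\Gamma\le\tfrac15 .$$

Replacing $F$ by $u\mapsto F'(\alpha)^{-1}F(\alpha+u)$ merely translates the iterates and leaves $A_j$ and $F_j$ unchanged. So we may take $\alpha=0$ and $F'(0)=I$. Assume inductively that $x=x_i\in J$, and write $e=e_i$, $w=w_i$ and $B=\{z:\|z\|\le e\}$.

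Apply (2.5) at $x$ to compare $w,w',w''$ with $F,F',F''$, and at $0$ to compare $F(z),F'(z)$ with $z,I$. For $z\in J$ this gives

$$(3.8)\quad \|w(z)-z\|\le A_2\|z\|^2+A_n\|z-x\|^n,$$

$$(3.9)\quad \|w'(z)-I\|\le2A_2\|z\|+nA_n\|z-x\|^{n-1}\le2L\max(e,\|z\|)\le\tfrac25,$$

$$(3.10)\quad \|w''(z)\|\le2A_2+n(n-1)A_n\|z-x\|^{n-2}\le2L .$$

Here we used $\|z-x\|\le2\max(e,\|z\|)\le2\Gamma$ and $n\le\binom n2$. Since $\binom n22^{n-2}\ge6$, (3.8) yields

$$(3.11)\quad \|w(0)\|\le A_ne^n\le\tfrac16Le^2\le\tfrac1{30}e .$$

Define $H=H_i$ by $1+H=1/(1-2Le)$, so that $0\le H\le\frac23$ and $H=O(e)$. By (3.9) and the Neumann series, $w'(z)$ is invertible for $z\in B$, and $\|w'(z)^{-1}\|\le1+H$.

For $z\in B$ let $z^+=z-w'(z)^{-1}w(z)$. For any $y\in B$ we have $w'(z)(z^+-y)=-w(z)-w'(z)(y-z)$. By (2.6) this is the identity

$$(3.12)\quad w'(z)(z^+-y)=-w(y)+\int_0^1(1-t)\,w''(z+t(y-z))(y-z)^2\,dt .$$

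With (3.10) it gives

$$(3.13)\quad \|z^+-y\|\le(1+H)\big(\|w(y)\|+L\|z-y\|^2\big).$$

*Proof of (3.3) and (3.4).* Take $y=0$ in (3.13). For every $z\in B$,

$$\|z^+\|\le\tfrac53\big(\tfrac1{30}+\tfrac15\big)e=\tfrac7{18}e .$$

Since $z_0=x\in B$, all the $z_j$ are defined and lie in $B$, and $e_{i+1}\le\frac7{18}e$. This completes the induction and proves (3.3) and (3.4).

*Proof of (3.5).* By (3.9) and (3.11), the map $z\mapsto z-w(z)$ has Lipschitz constant $\frac25$ on $J$ and maps $J$ into itself. Its unique fixed point $x^*=x^*_{i+1}$ is the only zero of $w$ in $J$. The norm $e^*=\|x^*\|$ satisfies $e^*\le\|w(0)\|+\frac25e^*$, so

$$(3.14)\quad e^*\le\tfrac53A_ne^n\le\tfrac1{18}e .$$

In particular $x^*\in B$ and $e^*\le\Gamma/2$. Taking $z=x^*$ in (3.8) gives

$$e^*\le\frac{A_n(e+e^*)^n}{1-A_2e^*}.$$

Taking $y=x^*$ in (3.13) gives $\|z_{j+1}-x^*\|\le L(1+H)\|z_j-x^*\|^2$ for $0\le j<k$, and therefore

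$$\|z_k-x^*\|\le[L(1+H)]^{2^k-1}(e+e^*)^{2^k}.$$

Adding the last two displayed bounds and using $L\le\tilde A_2$ proves (3.5). The limit of $C_{i,n}$ follows because $e$, $H$ and, by (3.14), $e^*/e$ all tend to zero.

*Proof of (3.6).* Let $e\to0$. We first expand the residual. Formula (2.6) with $m=n-1$ gives

$$-w(0)=F(0)-w(0)=\frac1{(n-2)!}\int_0^1(1-t)^{n-2}\big[F^{(n-1)}((1-t)x)-F^{(n-1)}(x)\big](-x)^{n-1}dt .$$

Since $F^{(n-1)}$ is differentiable at $0$, the bracket equals $tF^{(n)}(0)(-x)+o(e)$, uniformly in $t$. As $\int_0^1t(1-t)^{n-2}dt=\frac1{n(n-1)}$, we obtain

$$-w(0)=F_nx^n+o(e^n).$$

Uniformly on $B$ we have $w'(z)^{-1}=I+O(e)$ by (3.9). Also $w''(z)=F''(z)+O(e^{n-2})=2F_2+o(1)$, by (2.5) and the continuity of $F''$. Thus (3.12) with $y=0$ becomes

$$(3.15)\quad z_{j+1}=F_nx^n+F_2z_j^2+o(e^n+\|z_j\|^2).$$

Write $b_j=b_{i,j}$ and note that $b_j=O(e^{2^j})$. Suppose that $z_j=b_j+o(e^{2^j})$, which is true for $j=0$. Then (3.15) and the bilinearity of $F_2$ give

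$$z_{j+1}=F_nx^n+b_{j+1}+o(e^n+e^{2^{j+1}}).$$

If $j+1<k$, then $2^{j+1}<n$, so $z_{j+1}=b_{j+1}+o(e^{2^{j+1}})$ and the induction continues. If $j+1=k$, then $2^{j+1}\ge n$, and the last display is (3.6). ∎

**Remark 3.1**

Hypothesis (3.1) entered only through (3.7). The theorem therefore holds under the weaker assumption $L\Gamma\le\frac15$, with $\tilde A_2$ replaced by $L$ throughout. ∎

**Remark 3.2**

Traub and Woźniakowski [77a, Remark 3.1] expected a relaxation of (3.1) to require a much harder proof. Here it requires no new argument. If $L\Gamma<\frac6{19}$, then $w'$ is still invertible on $B$, and (3.13) with $y=0$ gives

$$e_{i+1}\le\frac{7L\Gamma}{6(1-2L\Gamma)}\,e_i ,$$

with a factor less than one. The proof of (3.6) is unchanged. Thus $L\Gamma<\frac6{19}$ suffices for (3.3), for convergence from every $x_0\in J$, and for (3.6). ∎

**Remark 3.3**

Under the hypotheses of Theorem 3.1 we have $e^*_{i+1}\le e_i/18$ and $1+H_i\le\frac53$. Hence $C_{i,n}$ is at most the constant $\bar G$ in formula (5.2) of Traub and Woźniakowski [77a]. This bound and (3.6) are what their complexity analysis takes from the convergence theorem. We do not re-examine that analysis here. ∎
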